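# A Square-Root Law for Separating Preference Heterogeneity from Choice Error in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst offers menus of her choosing to anonymous subjects, who sometimes make mistakes. How much error can she tolerate and still discover how many preferences are present? I consider at most $K$ arbitrary preferences over $N$ alternatives, with menu-independent shares of at least $w$ and arbitrary errors of probability $p$. If $p$ is below $w/\sqrt K$ by a logarithmic factor, a polynomial-time experiment exactly recovers the population's choice implications on all menus, and the smallest number of preferences that generate them. The square root is optimal. For shares of order $1/K$ and $p=K^{-a}$ with $1<a<3/2$, both objects are identified, but in the worst case no experiment of polynomial size recovers either. I also show that polynomially many observations suffice to estimate all choice probabilities of any $K$-preference population, however small its shares, when errors are inverse-polynomially rare.

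## 1 Introduction

Inconsistent choices may come from people who want different things, or from people who make mistakes. Liang (2018) proposes to separate the two by modeling the data as imperfect maximization of a few preferences. She shows that the preferences themselves generally cannot be recovered from the set of choices they explain. Their number and their *choice implications*, the choices that some preference in the population would make, can be.

Her guarantees demand a great deal of the data. Recovery of the number requires sampled menus that display $K$ mutually conflicting choices. Recovery of the implications requires errors to be rarer than the rarest genuine observation, which is exponentially rare when all menus are sampled. This leaves open whether heterogeneity can be separated from error by a study of feasible size, when the analyst does not know where the preferences disagree.

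I answer this question for an analyst who selects menus adaptively, and a population whose composition does not depend on the menu. The preferences are unrestricted. Theorem 1 gives a polynomial-time experiment that tolerates errors of order $w/\sqrt K$, up to a logarithm, regardless of the number of alternatives. Theorem 2 shows that the exponent $1/2$ cannot be improved by any experiment of polynomial size, even with unlimited computation.

For a summary, let $N=K$, let every share be at least $1/(2K)$, and let $p=K^{-a}$. The worst-case cost of recovery is then as follows.

| Error exponent | Observations |
|---|---|
| $a>3/2$ | polynomially many suffice |
| $1<a<3/2$ | $\exp((\ln K)^{2+o(1)})$ are necessary and sufficient |
| $a\le 1$ | no number suffices |

In the middle range every preference is much more common than error. A preference can nevertheless hide, because small changes in the other shares imitate it on almost every menu that the analyst might try.

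The upper bound rests on one observation. Estimating the shares is badly conditioned, but *listing the candidates* is not. If too many candidates are each consistent with the data, their separate explanations can be assembled into a matrix with a large determinant, and choices generated by $K$ preferences cannot approximate such a matrix.

Sections 2–4 describe the model and the experiment, and Section 5 states the main results. Section 6 turns to prediction. Section 7 shows that polynomial recovery fails if either adaptivity or stable shares is dropped.

## 2 Example

Let $X=\{x,a,b\}$. In one population, half of the subjects rank $a\succ x\succ b$ and half rank $b\succ x\succ a$. In another, half rank $x\succ a\succ b$ and half rank $b\succ a\succ x$. Every binary choice is an even split in both. Only the full menu reveals whether anyone ranks $x$ above both rivals. With many alternatives, the analyst must find such menus among exponentially many.

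A natural plan is to introduce the rivals of $x$ one at a time, and to track the share of subjects who rank $x$ above each subset of them. Without errors, the share ranking $x$ above neither $a$ nor $b$ is

$$1-c(x|\{x,a\})-c(x|\{x,b\})+c(x|\{x,a,b\}),$$

where $c$ denotes choice probabilities. Subsets with zero share are discarded, and at most $K$ remain at each stage.

With errors, these subtractions compound, and the analyst may be unable to tell a zero share from a positive one. She must then retain some false candidates. The danger is that their number doubles at every stage. I show that, below the square-root threshold, it stays within a logarithmic factor of $K$.

## 3 Conceptual Framework

### 3.1 Choice Model

The set $X$ contains $N\ge2$ alternatives. A *preference* is a strict linear ordering of $X$, and a *menu* is a nonempty subset. A $(K,w)$*-population* is a set $\mathcal P$ of at most $K$ preferences $P_k$, with shares $w_k\ge w>0$ that sum to one. Its error-free choice probabilities are

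$$c^*(x|A)=\sum_k w_k\,\mathbf 1[x\text{ is }P_k\text{-maximal in }A].$$

Each time menu $A$ is offered, the analyst sees an independent draw from

$$c(\cdot|A)=(1-p)\,c^*(\cdot|A)+p\,e(\cdot|A),\tag{1}$$

where $e(\cdot|A)$ is an arbitrary, unknown distribution on $A$. This is Liang's model with the underlying distribution of preferences held fixed across menus.

An *experiment* selects each menu using past responses and private randomization, and then makes a report. The analyst knows the bounds $K$ and $w$.

### 3.2 Objects of Recovery

The choice implications of $\mathcal P$ are

$$\mathbb C(\mathcal P)=\{(x,A):x\text{ is }P\text{-maximal in }A\text{ for some }P\in\mathcal P\}.$$

Write $K^*$ for the smallest size of a set of preferences with exactly these implications. This number disregards redundant preferences. It equals $|\mathcal P|$ whenever some menu elicits a different choice from every preference, as is implied by Liang's differentiation condition.

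Both objects have short descriptions. Let $L_P(x)=\{y:xPy\}$ be the lower contour set of $x$, and let $\mathcal M_x$ collect the inclusion-maximal sets among $\{L_P(x):P\in\mathcal P\}$. For $x\in A$, we have $(x,A)\in\mathbb C(\mathcal P)$ exactly when $A\setminus\{x\}$ lies in a member of $\mathcal M_x$. The following is the convex dimension theorem of Edelman and Saks (1988), in the present language.

**Lemma 1.** *$K^*$ is the size of the largest antichain in $\bigcup_x\mathcal M_x$, ordered by inclusion. Given the families $\mathcal M_x$, it can be computed in polynomial time.*

## 4 Analysis of the Choice Data

Fix $x$. Let $Y=X\setminus\{x\}=\{y_1,\dots,y_{N-1}\}$ and $L_k=L_{P_k}(x)$. For $S\subseteq Y$, define

$$F(S)=c^*(x|S\cup\{x\})=\sum_k w_k\mathbf 1[S\subseteq L_k].$$

To *measure* $S$ is to offer $S\cup\{x\}$ repeatedly and record the frequency $\hat F(S)$ with which $x$ is chosen.

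Let $Y_i=\{y_1,\dots,y_i\}$, and call the sets $L_k\cap Y_i$ the *true sets* at stage $i$. The experiment uses a tolerance $\tau$ and maintains a list of candidates for these sets. Begin with $\mathcal L_0=\{\emptyset\}$. At stage $i=1,\dots,N-1$:

1. Set $\mathcal L=\{L,\;L\cup\{y_i\}:L\in\mathcal L_{i-1}\}$.
2. Measure $L\cup L'$ for all $L,L'\in\mathcal L$.
3. Call $L\in\mathcal L$ *plausible* if some probability distribution $f$ on $\mathcal L$ satisfies $f(L)\ge w$ and
$$\Big|\sum_{J\in\mathcal L:\,J\supseteq L\cup L'}f(J)-\hat F(L\cup L')\Big|\le\tau\quad\text{for all }L'\in\mathcal L.\tag{2}$$
4. Delete implausible sets one at a time, reapplying the definition to the shortened list, until all remaining sets are plausible. The result is $\mathcal L_i$.

Finally, retain the sets $L\in\mathcal L_{N-1}$ with $\hat F(L)>w/2$, and report the maximal ones as $\mathcal M_x$. Repeat for every $x$.

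Each plausibility test is a linear program. Different candidates may be defended by different distributions $f$, and none of these need be close to the true shares.

## 5 Recovering the Number of Preferences

### 5.1 Below the Threshold

Define

$$M=12K\lceil\log_2(2K/w)\rceil.\tag{3}$$

**Theorem 1.** *Suppose that*

$$p\le\frac{w}{12\sqrt M}.$$

*For every $(K,w)$-population, every error rule in (1), and every $\delta\in(0,1)$, the experiment above recovers $\mathbb C(\mathcal P)$ and $K^*$ exactly with probability at least $1-\delta$. It uses at most $4N^2M^2$ distinct menus and*

$$O\!\left(N^2M^3w^{-2}\log(NM/\delta)\right)$$

*observations. Its running time is polynomial in $N$, $K$, $1/w$ and $\log(1/\delta)$.*

All proofs are in the Appendix, but the main idea is brief. Suppose that $m$ candidates survive a stage. The matrix with entries $F(L\cup L')$ has rank at most $K$. For each candidate $L$, the distribution defending it supplies an approximation to column $L$ of this matrix.

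Although these distributions are unrelated, the approximating matrix factors into two triangular matrices. Its determinant is therefore at least $w^m$. Each column is within Euclidean distance $2\tau\sqrt m$ of the truth. When this distance is at most $w/2$, the large determinant and the low rank are compatible only if $m$ is close to $K$.

### 5.2 Above the Threshold

The implications are identified whenever $p<(1-p)w$, since $(x,A)$ is then an implication exactly when $c(x|A)>p$. One might suspect that the additional factor $\sqrt K$ is an artifact of the proof. It is not.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Let $K$ be sufficiently large, $N\ge K^{\gamma/4}+2$, $w=1/(2K)$, and $p=K^{-3/2+\gamma}$. For every experiment that uses at most*

$$K^{\gamma^2\ln K/(25\ln\ln K)}$$

*observations, there are two $(K,w)$-populations, with error rules as in (1), such that:*

*(a) $K^*=K-1$ in the first and $K^*=K$ in the second;*

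*(b) some error-free choice probability is $0$ in the first and $w$ in the second; and*

*(c) the distributions of the experiment's report differ by less than $1/3$ in total variation.*

Thus no such experiment recovers either $K^*$ or $\mathbb C(\mathcal P)$ with probability $2/3$ for all populations. In these examples no menu separates all of the preferences, so there is no conflict with Liang's Theorem 1.

The proof draws $K-1$ preferences at random and plants one more. Small signed changes in the original shares cancel the planted preference, except on a rare family of menus. The cancellation averages $K-1$ independent terms, so it leaves a residual of roughly $w/\sqrt K$. Choice error absorbs that residual.

The next result shows that the lower bound has approximately the right size.

**Proposition 1.** *Let $j\ge1$ be an integer, suppose $p\le2^{-j-3}w$, and set*

$$J=2N^{j+2}(K+1)^{\lceil K^{1/j}\ln N\rceil}.$$

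*Some experiment with $O(4^jw^{-2}J\log(J/\delta))$ observations recovers $\mathbb C(\mathcal P)$ and $K^*$ for every $(K,w)$-population, with probability at least $1-\delta$.*

For the middle row of the table, take $\gamma=3/2-a$ and $j=\lfloor(a-1)\log_2K\rfloor-4$. For the last row, take $K$ equally common preferences with distinct favorite alternatives. They generate the same data as $K-1$ of them whose errors, of probability $1/K$, follow the remaining preference.

## 6 Extension: Out-of-Sample Prediction

The list of candidates also permits prediction of choice frequencies. Suppose that menus arrive in an arbitrary order, and the analyst must report an estimate of $c^*(\cdot|A)$ for each. She may collect observations along the way, subject to one budget for the whole sequence. Say that she has *accuracy* $\varepsilon$ if every reported probability is within $\varepsilon$ of the truth.

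**Theorem 3.** *Each of the following holds with probability at least $1-\delta$, however many menus arrive, using polynomial time per report.*

*(a) For a $(K,w)$-population and any $\tau>0$ with $2p\le\tau\le w/(6\sqrt M)$, the analyst can attain accuracy $2\tau\sqrt{M\lceil\log_22M\rceil}$ with $O(N^2M^2\tau^{-2}\log(NM/\delta))$ observations.*

*(b) Let the population have at most $K$ preferences with arbitrary menu-independent shares. There is an absolute constant $\kappa>0$ such that, if $\varepsilon\in(0,1)$ and $p\le\kappa\varepsilon K^{-5/2}/\log^2(2K)$, she can attain accuracy $\varepsilon$ with $N^2K^7\varepsilon^{-2}\operatorname{polylog}(NK/\delta)$ observations.*

Running through all menus gives a uniformly accurate estimate of the entire choice rule from polynomially many observations. That enumeration takes exponential time, and I do not claim a polynomial-time method for completing all data collection in advance.

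With $\tau=2p$, part (a) amplifies choice error by $\sqrt K$, up to logarithms. Theorem 2(b) shows that no experiment of polynomial size can guarantee amplification $K^{1/2-\gamma}/5$ at all error rates.

## 7 Can We Assume Less?

Liang permits shares to vary across menus, and her analyst samples menus passively. Either feature rules out a polynomial guarantee for arbitrary preferences, even without errors.

**Proposition 2.** *Let $p=0$ and $N=K=2r+1$. Suppose shares may depend on the menu, but are always at least $1/(2K)$. Any experiment that recovers $\mathbb C(\mathcal P)$ with probability $2/3$ for all such populations needs at least $\frac23 2^r-1$ observations.*

**Proposition 3.** *Let $p=0$ and $K=2^{d-1}$, where $1\le d<N$, and let shares be equal. Suppose menus are selected independently of the responses. Any experiment that recovers $\mathbb C(\mathcal P)$ with probability $2/3$ for all such populations needs at least $\frac13 2^{-d}\binom{N-1}{d}$ observations.*

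## 8 Related Literature

### 8.1 Recovery of Multiple Preferences

Houtman and Maks (1985) attribute inconsistency to error, and Kalai, Rubinstein and Spiegler (2002) attribute it to multiple rationales. The model and objects of recovery here come from Liang (2018), who combines the two. My assumptions on sampling and shares are stronger than hers, so the results are not nested.

The closest algorithmic result is due to Chierichetti, Kumar and Tomkins (2018), who reconstruct the choice rule of a $K$-preference population from $O(NK)$ queries for *exact* choice probabilities. If shares lie on a known grid, sufficiently accurate frequencies can be rounded to exact ones. No such reduction is available for general shares.

Farias, Jagabathula and Shah (2013) recover sparse choice models under signature and linear independence conditions. Mao and Wu (2022) learn mixtures of rankings from exact probabilities of groups of comparisons, and from noisy complete rankings when the number of components is fixed. Chierichetti et al. (2026) give optimal adaptive experiments, at constant accuracy, for a single logit. To my knowledge, Theorems 1 and 3 are the first guarantees polynomial in both $N$ and $K$ for arbitrary preferences and real-valued shares, using individual noisy choices.

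### 8.2 Methods

The instability in Section 2 is that of inclusion–exclusion. Goaoc et al. (2015) and Wigderson and Yehudayoff (2016) obtain quasi-polynomial bounds for sparse instances. De, Saks and Tang (2016) obtain polynomial recovery from complete binary vectors subject to independent bit flips, a different kind of data. The present argument avoids the inversion, and does not improve bounds on its conditioning.

Several ingredients have precedents. Extending a list one coordinate at a time appears in Dvir et al. (2012). The triangular factorization adapts the determinant identity of Wilf (1968) and Lindström (1969), with a different distribution in each column. The rank argument is in the spirit of Alon (2009).

Square-root amplification of misspecification is known for linear models with *given* features (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020). Here the features must be discovered, and the hard instances must be generated by preferences. Once the list is known, the prediction rule is standard (Strehl and Littman, 2007; Awerbuch and Kleinberg, 2008). The signed mixture of product distributions in Theorem 2 follows an idea of Méla (1982). Proposition 2 adapts a construction of Angluin (1988), and Proposition 3 uses the familiar device of a hidden parity.

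## 9 Conclusion

With stable shares and adaptive menus, heterogeneity can be separated from error in polynomial time without restricting the preferences. The error rate that permits this is smaller than the rate that permits identification. For shares of order $1/K$, the two thresholds are $K^{-3/2}$ and $K^{-1}$, up to factors $K^{o(1)}$. The optimal polynomial in Theorem 1, and the optimal error tolerance when shares have no lower bound, remain open.

## Appendix

## A Proofs from Main Text

### A.1 Preliminaries

Suppose an experiment makes at most $J$ measurements and $p\le\tau/2$. Use $\lceil2\tau^{-2}\ln(2J/\delta)\rceil$ fresh observations for each. By (1), $|c-c^*|\le p$. Hoeffding's inequality, applied conditionally on the past, and a union bound show that with probability at least $1-\delta$,

$$|\hat F(S)-F(S)|\le\tau\quad\text{for every measurement.}\tag{4}$$

The upper bounds are proved on this event. An experiment stops if a list exceeds the size proved below, so its resource bounds hold regardless.

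**Lemma 2.** *Let $M$ be as in (3). Let $B$ be an $m\times r$ matrix with entries in $[0,1]$, where $r\le m\le2M$ and $\det(B^\top B)\ge w^{2r}$. If every column of $B$ is within Euclidean distance $w/2$ of one subspace of dimension at most $K$, then $r\le M$.*

*Proof.* We may assume $r\ge2K$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $B$. Each is at most $\|B\|_F\le m$. Projecting the columns onto the subspace gives a matrix of rank at most $K$, so the Eckart–Young theorem yields

$$\sum_{i>K}\sigma_i^2\le rw^2/4\le(r-K)w^2/2.$$

By the inequality of arithmetic and geometric means,

$$w^{2r}\le\prod_i\sigma_i^2\le m^{2K}(w^2/2)^{r-K}.$$

Hence $r\le K+2K\log_2(m/w)\le2K\log_2(4M/w)$. With $b=\lceil\log_2(2K/w)\rceil\ge1$,

$$\log_2(4M/w)\le\log_224+\log_2b+b\le6b.$$

Therefore $r\le12Kb=M$. □

### A.2 Proof of Lemma 1

The implications determine every $\mathcal M_x$. The lower contour sets of one preference are nested. So any set of preferences with these implications is at least as large as any antichain in $\mathcal M=\bigcup_x\mathcal M_x$.

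For the converse, first suppose that $L\in\mathcal M_x$ and $L\subseteq L'=L_P(x')$ for some $P\in\mathcal P$, with $(x,L)\ne(x',L')$. I claim that $x\in L'$. Maximality of $L$ excludes $x=x'$. It also excludes $xPx'$, which would give $L_P(x)\supseteq L'\cup\{x'\}\supsetneq L$. This proves the claim. In particular, each member of $\mathcal M$ belongs to only one $\mathcal M_x$.

Take a chain $C_1\supsetneq\dots\supsetneq C_r$ in $\mathcal M$, with $C_i=L_{P^i}(x_i)\in\mathcal M_{x_i}$ and $P^i\in\mathcal P$. Put $C_0=X$. Form a preference by listing $C_{i-1}\setminus C_i$ in the order $P^i$, for $i=1,\dots,r$, and then $C_r$ in the order $P^r$.

By the claim, $x_i\in C_{i-1}\setminus C_i$. It is last in this block, so its new lower contour set is $C_i$. Any alternative listed according to $P^i$ has a new lower contour set contained in its lower contour set under $P^i$. The new preference therefore realizes the chain and adds no implications.

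By Dilworth's theorem, the least number of chains covering $\mathcal M$ equals the size of its largest antichain. This number is computable by bipartite matching. □

### A.3 Proof of Theorem 1

**Lemma 3.** *If (4) holds and $\tau\le w/\sqrt{32M}$, then each $\mathcal L_i$ contains all true sets at stage $i$, and $|\mathcal L_i|\le M$.*

*Proof.* Both claims hold for $i=0$. Suppose they hold at stage $i-1$. After Step 1, the list has at most $2M$ members and contains all true sets.

As long as all true sets remain, their true distribution satisfies (2) and gives each of them mass at least $w$. So no true set is ever deleted.

Let $m=|\mathcal L_i|$. For each $L\in\mathcal L_i$, let $f^L$ be a distribution on $\mathcal L_i$ witnessing its plausibility. Define matrices indexed by $\mathcal L_i$:

$$Z_{L',J}=\mathbf 1[L'\subseteq J],\qquad W_{J,L}=\mathbf 1[L\subseteq J]\,f^L(J),\qquad B=ZW.$$

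Order the sets by increasing size. Then $Z$ is upper triangular with unit diagonal, and $W$ is lower triangular with diagonal entries $f^L(L)\ge w$. Thus $\det B\ge w^m$. Moreover,

$$B_{L',L}=\sum_{J\supseteq L\cup L'}f^L(J)\in[0,1].$$

For $J\subseteq Y$, let $z_J=(\mathbf 1[L\subseteq J])_{L\in\mathcal L_i}$. The matrix $H$ with entries $F(L\cup L')$ satisfies

$$H=\sum_kw_k\,z_{L_k}z_{L_k}^\top,\tag{5}$$

so it has rank at most $K$. By (2) and (4), corresponding entries of $B$ and $H$ differ by at most $2\tau$. Each column of $B$ is therefore within $2\tau\sqrt{2M}\le w/2$ of the column space of $H$. Lemma 2 gives $m\le M$. □

Choose a rational $\tau$ between $w/(6\sqrt M)$ and $w/\sqrt{32M}$, so that $p\le\tau/2$. There are at most $4N(N-1)M^2$ measurements. Section A.1 gives the stated number of observations.

Every $F(L)$ is either zero or at least $w$, and $\tau<w/2$. So the final step retains exactly those listed sets that lie inside some $L_k$. Every $L_k$ is listed, so the maximal retained sets are exactly $\mathcal M_x$. These determine $\mathbb C(\mathcal P)$, and Lemma 1 gives $K^*$. Each stage solves $O(M^2)$ linear programs of polynomial size. □

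### A.4 Proof of Theorem 2

Let $n=\lceil K^{\gamma/4}\rceil$. It suffices to treat $X=Y\cup\{x\}$ with $|Y|=n$. Additional alternatives can be ranked last in a common order, with errors ignoring them whenever an original alternative is available.

Let $s$ be the least integer with $s^s\ge K$, and put $d=\lfloor\gamma s/6\rfloor$. Then $s\sim\ln K/\ln\ln K$, $s^s=K^{1+o(1)}$ and $2^s=K^{o(1)}$.

**Step 1: The preferences.** Divide $\{1,\dots,K-1\}$ into groups $I_1,\dots,I_s$, each of size at least $K/(2s)$. For $k\in I_j$, form $L_k$ by including each element of $Y$ independently with probability $\rho_j=j/s^3$. Let $L_K$ be a uniformly random $s$-element subset of $Y$. All these sets are independent.

Fix an order on $Y$. Preference $P_k$ ranks $Y\setminus L_k$ first, then $x$, then $L_k$, using the fixed order within each block.

For $k<K$, we have $\Pr(L_K\subseteq L_k)\le s^{-2s}\le K^{-2}$. For $k<K$ and $k'\ne k$,

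$$\Pr(L_k\subseteq L_{k'})\le\left(1-\tfrac1{2s^3}\right)^{n-s}=o(K^{-2}).$$

So $L_1,\dots,L_K$ are pairwise incomparable with probability $1-o(1)$.

**Step 2: Imitating $P_K$.** For $k\in I_j$, define

$$g_k=\frac{(-1)^{j-1}\binom sj}{|I_j|}\sum_{\substack{R\subseteq L_K\\|R|\le d}}\;\prod_{y\in R}\frac{\mathbf 1[y\in L_k]-\rho_j}{\rho_j(1-\rho_j)}.$$

Each factor has absolute value at most $s^3$. Hence $|g_k|\le\Gamma/K$, where $\Gamma=2s4^ss^{3d}\le K^{\gamma/2+o(1)}$. Put

$$G(S)=\sum_{k<K}g_k\mathbf 1[S\subseteq L_k],\qquad h(S)=\mathbf 1[S\subseteq L_K,\ |S|\le d].$$

Condition on $L_K$. The product indexed by $R$, multiplied by $\mathbf 1[S\subseteq L_k]$, has expectation $\mathbf 1[R\subseteq S]\rho_j^{|S\setminus R|}$. Consequently,

$$\mathbb E\,G(S)=\sum_{\substack{R\subseteq L_K\cap S\\|R|\le d}}\;\sum_{j=1}^s(-1)^{j-1}\binom sj\rho_j^{|S\setminus R|}.$$

The inner sum is one if $S=R$. It is zero if $0<|S\setminus R|<s$, because the $s$-th finite difference annihilates polynomials of lower degree. Otherwise its absolute value is at most $2^ss^{-2s}$. Thus $|\mathbb E\,G(S)-h(S)|\le4^sK^{-2}$.

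The summands of $G(S)$ are conditionally independent, so Hoeffding's inequality gives

$$\Pr\left(|G(S)-\mathbb E\,G(S)|>2\Gamma\sqrt{n/K}\right)\le2e^{-2n}.$$

Take a union bound over the $2^n$ sets $S$. With probability $1-o(1)$,

$$|G(S)-h(S)|\le\eta\ \text{ for all }S,\qquad\eta:=2\Gamma\sqrt{n/K}+4^sK^{-2}\le K^{-1/2+5\gamma/8+o(1)}.\tag{6}$$

Call a realization *good* if (6) holds and the sets are pairwise incomparable. For a good realization, put $g_k'=g_k+(1-G(\emptyset))/(K-1)$. Then $\sum_{k<K}g'_k=1$, and $|g_k'|\le1$ for large $K$. The coefficients $g'_k$ satisfy (6) with $2\eta$ in place of $\eta$.

**Step 3: The populations.** Population 0 gives share $1/(K-1)$ to each of $P_1,\dots,P_{K-1}$, and is defined for every realization. For a good realization, population 1 gives share $w=1/(2K)$ to $P_K$, and share $1/(K-1)-wg'_k\ge w$ to each other $P_k$.

Incomparability and Lemma 1 give (a). Choice of $x$ from $L_K\cup\{x\}$ gives (b).

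Let $F_0,F_1$ be the two versions of $F$. By Step 2,

$$|F_1(S)-F_0(S)|\le2w\eta\quad\text{unless }S\subseteq L_K\text{ and }|S|>d.\tag{7}$$

Consider a menu $A$. List $A\cap Y$ in the fixed order as $a_1,\dots,a_r$, and let $S_i=\{a_1,\dots,a_i\}$. In either population, $a_i$ receives probability $F(S_{i-1})-F(S_i)$. The remaining probability $F(S_r)$ goes to $x$ if $x\in A$, and to $a_1$ otherwise.

Call $A$ *revealing* if $r>d$ and $S_{d+1}\subseteq L_K$. If $A$ is not revealing, (7) applies to every $S_i$. For every $y\in A$ and large $K$,

$$|c_1^*(y|A)-c_0^*(y|A)|\le6w\eta\le\frac{p}{n+1},\tag{8}$$

because $6w\eta(n+1)\le K^{-3/2+7\gamma/8+o(1)}$.

**Step 4: The errors.** Let $e_0(\cdot|A)$ be uniform. On revealing menus set $e_1=e_0$, and on all other menus set

$$e_1=e_0+\frac{1-p}{p}(c_0^*-c_1^*).$$

This sums to one and is nonnegative by (8). The observed choice distributions now coincide on every menu that is not revealing.

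A fixed menu is revealing with probability at most $(s/n)^{d+1}$. An experiment run on population 0 is independent of $L_K$. If it uses $T\le\frac1{10}(n/s)^{d+1}$ observations, it therefore offers a revealing menu with probability at most $1/10$, averaged over realizations.

Good realizations have probability $1-o(1)$. So for some good realization, the probability of offering a revealing menu is below $1/3$. For that realization, couple the two runs until the first revealing menu. This proves (c). Finally,

$$(n/s)^{d+1}\ge K^{(\gamma^2/24-o(1))\ln K/\ln\ln K},$$

so the bound on $T$ covers the budget in the theorem. □

### A.5 Proof of Proposition 1

Let $\tau=2^{-j-2}w$, and replace Steps 2–4 with the following test. For a candidate $L$ and each $E\subseteq Y_i\setminus L$ with $|E|\le j$, estimate

$$\sum_{R\subseteq E}(-1)^{|R|}F(L\cup R)=\sum_kw_k\mathbf 1[L\subseteq L_k,\ E\cap L_k=\emptyset].$$

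This quantity is zero or at least $w$, and its estimate has error at most $w/4$. So we learn whether it is positive. Keep $L$ exactly when it is positive for every such $E$. All true sets are kept.

Let $L$ be kept, and let $D\subseteq Y_i\setminus L$ be nonempty. Form $E$ from $j$ independent uniform draws from $D$. Some $L_k\supseteq L$ always avoids $E$, so

$$\sum_{k:L_k\supseteq L}\left(\frac{|D\setminus L_k|}{|D|}\right)^j\ge1.$$

Hence some $L_k\supseteq L$ omits at least a fraction $K^{-1/j}$ of $D$.

Start from $D=Y_i\setminus L$ and repeatedly replace $D$ by $D\cap L_k$ for such a $k$. After at most $t=\lceil K^{1/j}\ln N\rceil$ steps, $D$ is empty. So $L$ is the intersection of $Y_i$ with at most $t$ of the sets $L_k$, and at most $(K+1)^t$ candidates are kept.

Each candidate requires at most $N^j$ measurements, giving at most $J$ in total. Conclude as in Theorem 1. □

### A.6 Proof of Theorem 3

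**Part (a).** Fix $x$, and obtain $\mathcal L=\mathcal L_{N-1}$ from Lemma 3. Let $m=|\mathcal L|\le M$ and $u_S=(\mathbf 1[S\subseteq J])_{J\in\mathcal L}$. Then $F(S)=f^\top u_S$, where $f$ records the true shares of the listed sets.

Maintain a family $\mathcal Q$ of measured sets, initially $\mathcal L$, and let $\Sigma=\sum_{T\in\mathcal Q}u_Tu_T^\top$. Initially $\Sigma=Z^\top Z$ has determinant one.

When $F(S)$ is requested, compute $\ell=u_S^\top\Sigma^{-1}u_S$. If $\ell>1$, measure $S$, report $\hat F(S)$, and add $S$ to $\mathcal Q$. Otherwise report

$$\sum_{T\in\mathcal Q}\lambda_T\hat F(T),\qquad\lambda_T=u_T^\top\Sigma^{-1}u_S.$$

Here $\sum_T\lambda_Tu_T=u_S$ and $\sum_T\lambda_T^2=\ell\le1$. By (4) and the Cauchy–Schwarz inequality, the error is at most $\tau\sqrt{|\mathcal Q|}$.

Each addition multiplies $\det\Sigma$ by $1+\ell>2$. With $q=|\mathcal Q|$, Hadamard's inequality gives $2^{q-m}\le\det\Sigma\le q^m$, so $q\le M\log_2(2q)$. This inequality fails at $Q=4M\lceil\log_22M\rceil$, so $q$ never reaches $Q$. The accuracy is therefore $\tau\sqrt Q$. Since $Q\le4M^2$, there are at most $4N^2M^2$ measurements overall.

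**Part (b).** Define $M$ and $Q$ using $w=1$ in (3). Set

$$\eta=\frac{\varepsilon}{3K\lceil\sqrt Q\rceil},\qquad\tau=\frac{\eta}{16M}.$$

For a sufficiently small absolute $\kappa$, the assumption gives $p\le\tau/2$.

Replace Steps 3–4 as follows. On the list from Step 1, of size $m\le2M$, define $H$ and $z_J$ as in (5). Let $\hat H$ be the symmetric matrix of measurements. Keep $J$ exactly when

$$\hat H+m\tau I-\eta z_Jz_J^\top\ \text{ is positive semidefinite.}$$

By (4), $\hat H-H$ has operator norm at most $m\tau$. So by (5), a listed true set whose total share is at least $\eta$ is kept. Its predecessors have at least the same share, so by induction every such set is listed and kept.

If $J$ is kept, then $\eta z_Jz_J^\top\preceq H+2m\tau I$. Apply this inequality to the component $v$ of $z_J$ orthogonal to the column space of $H$. It gives $\eta\|v\|^4\le2m\tau\|v\|^2$, so $\|v\|\le1/2$.

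The kept vectors $z_J$ are columns of a triangular integer matrix with unit diagonal. Their Gram determinant is therefore a positive integer. Lemma 2, with $w=1$, shows that at most $M$ are kept.

The final list omits contour sets of total share at most $K\eta$. Thus $|F(S)-f^\top u_S|\le K\eta$ for every $S$. The rule from part (a) has error at most

$$(\tau+K\eta)\sqrt Q+K\eta\le3K\eta\sqrt Q\le\varepsilon.$$

Section A.1 gives the number of observations. □

### A.7 Proof of Proposition 2

Let $X=\{x,a_1,b_1,\dots,a_r,b_r\}$. For each $i$, include a preference beginning $a_i,b_i,x$ and one beginning $b_i,a_i,x$. Call these $2r$ preferences, with equal shares, the baseline. Every available alternative other than $x$ is chosen by some baseline preference. So is $x$, exactly when the menu omits both members of some pair.

Let $L$ contain one uniformly chosen member of each pair. Add a preference whose lower contour set at $x$ is $L$. Its only new implication is $(x,L\cup\{x\})$. On that menu use equal shares. On any other menu, give it half the share of a baseline preference that makes the same choice. All shares are at least $1/(2K)$.

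The data agree with the baseline unless $L\cup\{x\}$ is offered. An experiment with $T$ observations therefore identifies $L$ with probability at most $(T+1)2^{-r}$. Since the implications determine $L$, the bound follows. □

### A.8 Proof of Proposition 3

Choose a uniformly random $d$-element set $D\subseteq Y$. Form $U$ by including each element of $Y\setminus D$ independently with probability $1/2$. For $E\subseteq D$, let $P_E$ rank $U$ first, then $D\setminus E$, then $x$, then everything else, using a fixed order within blocks.

Compare the uniform population over even $|E|$ with that over odd $|E|$. Each has $K$ preferences, and exactly one has the implication $(x,D\cup\{x\})$.

If a menu $A$ meets $U$, choice does not depend on $E$. Otherwise it depends only on $E\cap A$, which has the same distribution in both populations unless $D\subseteq A$. If $|A\cap Y|=a$, the probability that $D\subseteq A$ and $A\cap U=\emptyset$ is

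$$\frac{\binom ad2^{-(a-d)}}{\binom{N-1}d}\le\frac{2^d}{\binom{N-1}d}.$$

With fewer observations than stated, there is therefore a pair $(D,U)$ for which the design offers a distinguishing menu with probability below $1/3$. The experiment cannot succeed with probability $2/3$ in both populations. □

## References

Alon, N. (2009): "Perturbed Identity Matrices Have High Rank: Proof and Applications," *Combinatorics, Probability and Computing*.

Angluin, D. (1988): "Queries and Concept Learning," *Machine Learning*.

Awerbuch, B. and R. Kleinberg (2008): "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences*.

Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins (2026): "Learning Multinomial Logits in $O(n\log n)$ Time," arXiv:2601.04423.

Chierichetti, F., R. Kumar, and A. Tomkins (2018): "Discrete Choice, Permutations, and Reconstruction," *SODA*.

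De, A., M. Saks, and S. Tang (2016): "Noisy Population Recovery in Polynomial Time," *FOCS*.

Du, S., S. Kakade, R. Wang, and L. Yang (2020): "Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning?" *ICLR*.

Dvir, Z., A. Rao, A. Wigderson, and A. Yehudayoff (2012): "Restriction Access," *ITCS*.

Edelman, P. and M. Saks (1988): "Combinatorial Representation and Convex Dimension of Convex Geometries," *Order*.

Farias, V., S. Jagabathula, and D. Shah (2013): "A Nonparametric Approach to Modeling Choice with Limited Data," *Management Science*.

Goaoc, X., J. Matoušek, P. Paták, Z. Safernová, and M. Tancer (2015): "Simplifying Inclusion–Exclusion Formulas," *Combinatorics, Probability and Computing*.

Houtman, M. and J. Maks (1985): "Determining all Maximal Data Subsets Consistent with Revealed Preference," *Kwantitatieve Methoden*.

Kalai, G., A. Rubinstein, and R. Spiegler (2002): "Rationalizing Choice Functions by Multiple Rationales," *Econometrica*.

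Lattimore, T., C. Szepesvári, and G. Weisz (2020): "Learning with Good Feature Representations in Bandits and in RL with a Generative Model," *ICML*.

Liang, A. (2018): "Inference of Preference Heterogeneity from Choice Data," Working Paper, August 15.

Lindström, B. (1969): "Determinants on Semilattices," *Proceedings of the American Mathematical Society*.

Mao, C. and Y. Wu (2022): "Learning Mixtures of Permutations: Groups of Pairwise Comparisons and Combinatorial Method of Moments," *Annals of Statistics*.

Méla, J.-F. (1982): "Mesures ε-idempotentes de norme bornée," *Studia Mathematica*.

Strehl, A. and M. Littman (2007): "Online Linear Regression and Its Application to Model-Based Reinforcement Learning," *NIPS*.

Wigderson, A. and A. Yehudayoff (2016): "Population Recovery and Partial Identification," *Machine Learning*.

Wilf, H. (1968): "Hadamard Determinants, Möbius Functions, and the Chromatic Number of a Graph," *Bulletin of the American Mathematical Society*.
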